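# The Price of Avoiding Negative Transfer in Wasserstein Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for distribution-valued responses improves on target-only Fréchet regression when the sources resemble the target, and it can do harm when they do not. We determine the optimal exchange between these outcomes. Given a cap on the harm, we find, up to universal constants, the largest first-order risk reduction that any procedure can guarantee for informative sources. The answer is an explicit function of the spectrum of one covariance operator, and a data-driven procedure attains it. Harmless transfer is possible exactly when the target noise has rank at least three, but a very weak third direction can already permit a large gain. The core of the argument is a finite-sample theorem giving the order of the largest possible Stein effect for every covariance matrix, neighbourhood radius and tolerance for excess risk.

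## 1 Introduction

Borrowing data from related populations is attractive when the target sample is small. It also carries a risk, since sources that differ from the target can make the estimate worse. This is called negative transfer, and the analyst can rarely rule it out in advance.

Zhang, Zhang, Zhou and Zhou (2025) introduced Wasserstein Transfer Learning (WaTL) for responses that are distributions on the line. With $n$ target observations and large sources, it improves on the target-only rate when the discrepancy $\psi$ is $O(n^{-1/2-\epsilon})$. Their adaptive version discards sources under a separation condition. These results leave open whether negative transfer can be prevented when such conditions fail, and their experiments show that it does occur.

This paper asks the following question. If a procedure may exceed the target-only risk by at most $s/n$, whatever the sources are, how much can it gain when the sources are informative?

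### 1.1 Contributions

**Theoretical analysis.** We answer the question with matching bounds for every $s\ge0$. For $\psi=o(n^{-1/2})$, the populations may have arbitrary noise covariances. For $\psi$ of order $n^{-1/2}$, we assume that these covariances agree. The constants do not depend on the spectrum, the number of sources or their relative sizes.

**Methodology.** We construct a procedure that respects the cap without any separation condition and achieves the optimal order of gain. Its bias correction can gain polynomially more than the classical Stein rules when the spectrum is uneven.

**Normal means.** Theorem 1 determines the order of the best improvement that a minimax estimator of a heteroscedastic normal mean can achieve at a point or on a ball.

### 1.2 Related Work

**Transfer learning.** Green and Strawderman (1991) used Stein shrinkage to combine unbiased and possibly biased estimators. Recent methods of this type include Wang and Lin (2026) and Jing et al. (2026). Chakraborty and Maity (2026) study the risk ratio to an oracle that knows the source biases. Our benchmark is the target-only risk, including its constant. McCormack and Hoff (2022) study Stein effects for Fréchet means.

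**Restricted risk and shrinkage.** Doing well at a point under a cap on the maximum risk goes back to Hodges and Lehmann (1952). Bickel (1983, 1984) analyzed this problem, including both ends of the scalar trade-off curve, and Armstrong, Kline and Sun (2025) compute related scalar rules numerically.

The threshold at dimension three is due to Stein (1956), and Brown (1971) connected it with recurrence. For unequal variances, Bock (1975) showed that James–Stein shrinkage is minimax when the trace exceeds twice the largest eigenvalue. Berger (1976, 1982) and Tan (2015) construct minimax estimators without that restriction. Thus the existence of some gain in dimension three is classical. To our knowledge, its optimal size for a general spectrum was not known.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the norm of $L^2=L^2(0,1)$, and $|\cdot|$ for the Euclidean norm or the total mass of a measure. Fix an orthonormal basis of $L^2$, and let $[\cdot]_J$ denote restriction to its first $J$ elements. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants.

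### 2.2 Wasserstein Space

The map $\nu\mapsto F_\nu^{-1}$ identifies the quadratic Wasserstein space $(\mathcal W,d_{\mathcal W})$ on $\mathbb R$ isometrically with a closed convex set $\mathcal Q\subset L^2$. The projection $\Pi$ onto $\mathcal Q$ is 1-Lipschitz.

### 2.3 Fréchet Regression

Fix $R>0$ and a query point $x\in\mathbb R^p$. Let $\mathcal P$ be the set of laws of $(X,\nu)$ for which $|X|\le R$, the eigenvalues of $\operatorname{Var}X$ exceed $1/R$, and $\nu$ is supported in $[-R,R]$. Put $\tilde X=(1,X)$ and $\tilde x=(1,x)$, and define

$$H_P=E\tilde X\tilde X^{\mathsf T},\qquad \beta_P=H_P^{-1}E(\tilde XF_\nu^{-1}),\qquad f_P=\tilde x^{\mathsf T}\beta_P .$$

The global Fréchet regression $m_P$ at $x$ has quantile function $\Pi f_P$ (Petersen and Müller, 2019). The influence function of $f_P$ and its covariance operator are

$$\xi_P=\tilde x^{\mathsf T}H_P^{-1}\tilde X\,(F_\nu^{-1}-\tilde X^{\mathsf T}\beta_P),\qquad \Sigma_P=\operatorname{Cov}\xi_P .$$

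From $n$ observations, let $\hat f$ be the empirical version of $f_P$. We set it to zero if the empirical matrix $\hat H$ has an eigenvalue below $1/n$.

## 3 Methodology

### 3.1 Setup

There are $n_0=n$ target observations and $n_k$ observations from source $k=1,\dots,K$, all independent. Assume $n_k/n\to\rho_k\in(0,\infty)$. Put $\rho=\sum_{k\ge1}\rho_k$ and $\alpha=\rho/(1+\rho)$.

**Condition 1.** The reference laws $P_0,\dots,P_K\in\mathcal P$ have a common, strictly increasing $f_{P_k}=f$. Writing $\Sigma_k=\Sigma_{P_k}$, we have $\Sigma_0\ne0$.

A *scenario* is a sequence of sampling laws $P_{0,n},\dots,P_{K,n}\in\mathcal P$ such that $P_{0,n}\to P_0$ in total variation and $\sqrt n(f_{P_{0,n}}-f)$ converges in $L^2$. The source laws are otherwise arbitrary. The scenario is *$b_*$-informative* if also $P_{k,n}\to P_k$ in total variation for every $k$, and

$$\limsup_n\sqrt n\,\psi_n\le b_*,\qquad \psi_n=\max_k\|f_{P_{k,n}}-f_{P_{0,n}}\|.$$

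Here $\psi_n$ is the discrepancy of Zhang et al. (2025).

The *gain* of a procedure $\hat m$ in a scenario is

$$\operatorname{tr}\Sigma_0-\limsup_n\, nE\,d_{\mathcal W}^2(\hat m,m_{P_{0,n}}).$$

Target-only regression has gain zero in every scenario, by Lemma 4 below. A procedure is *$s$-safe* if its gain is at least $-s$ in every scenario. Let $G^*(b_*,s)$ be the supremum, over $s$-safe procedures, of the infimum of the gain over $b_*$-informative scenarios.

Let $\Xi_k\sim N(0,\Sigma_k/\rho_k)$, $k=0,\dots,K$, be independent. The part of the target variance that the sources can explain is

$$\Gamma=\operatorname{Cov}\,E(\Xi_0\mid \Xi_1-\Xi_0,\dots,\Xi_K-\Xi_0).\tag{1}$$

If all the $\Sigma_k$ agree, then $\Gamma=\alpha\Sigma_0$.

### 3.2 A Gaussian Problem

For a positive definite matrix $\Gamma$, observe $Y\sim N(\theta,\Gamma)$ and estimate $\theta$ by $Y-g(Y)$. The gain over $Y$ is

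$$\mathcal G_g(\theta)=\operatorname{tr}\Gamma-E|Y-g(Y)-\theta|^2 .$$

Define

$$G(\Gamma,b,s)=\sup\Big\{\inf_{|\theta|\le b}\mathcal G_g(\theta):\ \mathcal G_g(\theta)\ge-s\text{ for all }\theta\Big\}.$$

By Jensen's inequality, randomization does not increase $G$. We write $g_{\Gamma,b,s}$ for the explicit rule constructed in the proof of Theorem 1. For singular $\Gamma$, it acts on the range of $\Gamma$.

### 3.3 Safe Wasserstein Transfer Learning

**Algorithm 1.** The inputs are the data, a radius $b$, a tolerance $s$ and a truncation level $J$.

1. *Initial fits.* Set aside $\lceil\sqrt{n_k}\rceil$ observations from each sample. Use them to compute the plug-in estimate $\hat S_k$ of the first $J\times J$ block of the influence covariance, with the same convention for ill-conditioned designs. Compute $\hat f^{(k)}$ from the remaining observations.
2. *Contrasts.* For $k\ge1$, form $D_k=\sqrt n[\hat f^{(k)}-\hat f^{(0)}]_J+N_k$, with independent $N_k\sim N(0,I/(J\rho_k))$.
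3. *Working model.* Take independent $\Xi_k'\sim N(0,\hat S_k/\rho_k)$. Let $\hat M$ be the regression matrix of $\Xi_0'$ on $(\Xi_k'-\Xi_0'+N_k)_{k\ge1}$. Let $\hat\Gamma$ be the covariance of the fitted value.
4. *Correction and projection.* Output the distribution with quantile function
$$\Pi\{\hat f^{(0)}-n^{-1/2}g_{\hat\Gamma,b,s}(\hat MD)\}.$$

The algorithm does not use the reference laws.

## 4 Theory

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of a nonzero covariance operator $\Gamma$, padded with zeros. Define

$$T_j=\sum_{i\ge j}\lambda_i,\qquad A_j=\frac{T_j^2}{T_j+b^2},\qquad B_j=A_j+s,\qquad L=\log\frac{eB_2}{B_3},$$

$$\ell_1=\log\Big(eL\sqrt{B_1/B_2}\Big),\qquad \ell_2=\log(eL),\qquad \kappa_j=\min\Big\{\ell_j,\,1+\frac{\lambda_j}{b^2}\Big\},$$

and

$$\boxed{\ \Psi=\frac{\sqrt{\kappa_1\kappa_2B_1B_2}}{L}\ }$$

We set $A_j=0$ if $T_j=0$, $\kappa_j=\ell_j$ if $b=0$, and $\Psi=0$ if $B_3=0$. When $b^2\ge\lambda_1$, both $\kappa_j$ lie in $[1,2]$ and can be dropped.

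**Theorem 1.** *The following hold in every finite dimension, for every positive definite $\Gamma$ and all $b,s\ge0$.*

*(i)* $G(\Gamma,b,s)\asymp\min\{A_1,\Psi\}$.

*(ii) If $b=0$, then*
$$e^{-C\Psi/\lambda_1}\le 1-\frac{G(\Gamma,0,s)}{T_1}\le e^{-c\Psi/\lambda_1}.$$

*The lower bounds on $G$ are attained by an explicit rule with $\sup|g_{\Gamma,b,s}|^2\le C(T_1+s)$.*

Part (i) describes the gain. Part (ii) also describes the remaining risk when almost all the variance can be removed.

**Condition 2.** Either $b_*=0$, or $\Sigma_0=\dots=\Sigma_K$.

**Theorem 2.** *Assume Conditions 1 and 2. Take $\Gamma$ from (1) and $b=\alpha b_*$. Then, for every $s\ge0$,*

$$G^*(b_*,s)\asymp\min\{A_1,\Psi\}.$$

*If $b_*=0$, then $G^*(0,s)$ also satisfies the bounds in Theorem 1(ii). Algorithm 1 is $s$-safe for every $J$, and it attains these lower bounds on the gain for all sufficiently large $J$.*

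**Remark 1 (When harmless transfer exists).** We have $\Gamma\le\Sigma_0$. Also, if $\langle\Sigma_0e,e\rangle>0$, then $\langle\Xi_0,e\rangle$ is correlated with $\langle\Xi_1-\Xi_0,e\rangle$. Hence $\Gamma$ and $\Sigma_0$ have the same kernel, and $G^*(b_*,0)>0$ if and only if $\operatorname{rank}\Sigma_0\ge3$.

**Remark 2 (The value of a large source).** With equal covariances and $b_*=0$, the best $s$-safe risk is, to first order,

$$\frac{\operatorname{tr}\Sigma_0}{n}\Big\{\frac1{1+\rho}+\frac{\rho}{1+\rho}\,e^{-\Theta(\Psi/\lambda_1)}\Big\}.$$

For $s=0$, the exponent $\Psi/\lambda_1$ depends only on $\Sigma_0$. Harmless transfer therefore multiplies the effective sample size by at most $e^{C\Psi/\lambda_1}$, however large $\rho$ is. To stay within a constant factor of the pooled risk as $\rho\to\infty$, a tolerance of order $\lambda_1\log\rho$ is necessary and sufficient.

**Remark 3 (Unknown informative set).** Take $s=b=0$, run Algorithm 1 on every nonempty subset of sources, and average before projecting. The proof of Theorem 2 bounds the risks before projection. By convexity, the average is $0$-safe and retains at least a fraction $2^{-K}$ of the guarantee for whichever subset is informative.

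## 5 Examples

The table evaluates Theorem 1 for $b=0$ and small $\epsilon$.

| Spectrum of $\Gamma$ | Tolerance $s$ | Order of the optimal gain |
|---|---|---|
| rank at most two | $0$ | $0$ |
| $(1)$ | $\epsilon$ | $\sqrt{\epsilon\log(1/\epsilon)}$ |
| $(1,1)$ | $\epsilon$ | $\log\log(1/\epsilon)/\log(1/\epsilon)$ |
| $(1,\epsilon,\epsilon)$ | $0$ | $\sqrt{\epsilon\log(1/\epsilon)}$ |
| $(1,1,\epsilon)$ | $0$ | $\log\log(1/\epsilon)/\log(1/\epsilon)$ |

Responses in a location–scale family have rank at most two, and the target in the simulations of Zhang et al. (2025) has rank one. For such targets, every procedure that guarantees a gain suffers negative transfer in some scenario.

The last row describes, for example, variation in location and scale together with slight variation in shape. The harmless gain decays only logarithmically as the shape variation vanishes.

In the last two rows, the basic rule of Berger (1976) gains $E|\Gamma^{-1}Y|^{-2}$. This has order $\epsilon\log(1/\epsilon)$ and $\sqrt\epsilon$, respectively, which is polynomially below the optimum in both cases.

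## 6 Conclusion

The trade-off between positive and negative transfer is governed by the two leading eigenvalues of $\Gamma$ and the sum of the others. Theorem 1 is nonasymptotic, while Theorem 2 concerns first-order risk. The universal constants have not been optimized. The case of unequal covariances together with $b_*>0$ remains open, although Algorithm 1 is still safe there.

## Appendix A Additional Notations

Suppose $B_3>0$. Since $1\le\kappa_j\le\ell_j$, $\ell_2\le\ell_1$, and $\log(eu)\le2\sqrt u$ for $u\ge1$,

$$\tfrac12\sqrt{B_1B_3}\le\Psi\le B_1\ell_1e^{1-\ell_1}\le B_1.\tag{2}$$

If $B_1/B_3\to\infty$, then $\ell_1\to\infty$. So for fixed $b$, the function $\Psi$ is continuous in $s$ and in $\Gamma\ne0$ under the trace norm, including where $B_3=0$.

In the Gaussian problem, diagonalize $\Gamma$ and use the coordinates $z_j=y_j/\lambda_j$. The $Z_j$ are independent $N(\zeta_j,1/\lambda_j)$, where $\zeta_j=\theta_j/\lambda_j$. If $g$ is bounded and each $g_j$ is uniformly Lipschitz in $z_j$, the identity of Stein (1981) gives

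$$\mathcal G_g(\theta)=E\,\mathcal Dg,\qquad \mathcal Dg=2\operatorname{div}_zg-|g|^2.\tag{3}$$

Put $a_j=\lambda_j^2/(\lambda_j+b^2)$, with $a_j=0$ if $\lambda_j=0$. The function $t^2/(t+b^2)$ is increasing and at most quadruples when $t$ doubles. Hence $B_j\le4a_j+4B_{j+1}$, and so $B_j\le20a_j+16B_3$ for $j=1,2$.

Call $j\in\{1,2\}$ *dominant* if $B_j\ge40B_3$. For such $j$,

$$B_3\le B_j/40\le a_j\le B_j.$$

The dominant coordinates are $1,\dots,d$ for some $d\in\{0,1,2\}$. Write $w=(z_1,\dots,z_d)$, and put

$$r_j=a_j^{-1/2},\quad \beta_j=b/\lambda_j\quad(j\le d),\qquad r_3=B_3^{-1/2}.$$

The $r_j$ are nondecreasing. For $j\le d$ we have $r_j^2=\lambda_j^{-1}+\beta_j^2$ and $\kappa_j=\min\{\ell_j,r_j^2/\beta_j^2\}$. The definitions give

$$\begin{aligned}
d=0:&\quad \Psi\asymp B_3;\\
d=1:&\quad \Psi\asymp\frac{\sqrt{\kappa_1}}{r_1r_3},\qquad e^{\ell_1}\asymp \frac{r_3}{r_1};\\
d=2:&\quad \Psi\asymp\frac{\sqrt{\kappa_1\kappa_2}}{r_1r_2L},\qquad e^{\ell_1}\asymp\frac{Lr_2}{r_1},\qquad L\asymp\log\Big(1+\frac{r_3^2}{r_2^2}\Big).
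\end{aligned}\tag{4}$$

## Appendix B Proof

### B.1 Proof of Theorem 1(i): Construction

If $B_3=0$, take $g=0$. Otherwise we begin with a small gain spread over a wide region, and then concentrate it near the origin.

**Lemma 1.** *There are a rule $g^0$ with $|g^0|^2\le B_3$ and an event $\mathcal E$, depending only on the nondominant coordinates, such that $P_\theta(\mathcal E)\ge1/2$ for $|\theta|\le b$ and*

$$\mathcal Dg^0+s\ge\frac{c\,1_{\mathcal E}}{r_3^2+|w|^2}.$$

*Proof.* If $s\ge A_3$, then $s\ge B_3/2$. Take $g^0=0$ and let $\mathcal E$ be the whole space. Now assume $s<A_3$, so that $B_3\le2A_3$.

If $T_3\ge4\lambda_3$, put $y'=(0,0,y_3,y_4,\dots)$ and $Q=|y'|^2+T_3+b^2$. Take the James–Stein type rule $g^0=T_3y'/(2Q)$. Then

$$\operatorname{div}_zg^0\ge\frac{T_3(T_3-2\lambda_3)}{2Q}\ge\frac{T_3^2}{4Q}\ge|g^0|^2,$$

so $\mathcal Dg^0\ge T_3^2/(4Q)$. This is at least $A_3/12$ on $\mathcal E=\{|y'|^2\le2(T_3+b^2)\}$. Markov's inequality gives the probability bound.

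If $T_3<4\lambda_3$, then $B_3\le32a_3$. Put $Q=r_3^2+z_1^2+z_2^2+z_3^2$ and take the Berger type rule $g^0=(z_1,z_2,z_3,0,\dots)/Q$. It satisfies $\mathcal Dg^0\ge1/Q\ge|g^0|^2$. For $|\theta|\le b$ and $j\le3$ we have $EZ_j^2\le1/a_j\le32r_3^2$. Hence $\mathcal E=\{\sum_{d<j\le3}z_j^2\le192r_3^2\}$ works. ∎

Let $p_r(u)=\frac{2}{\pi r}(1+u^2/r^2)^{-2}$, a probability density. The next lemma supplies a deconvolution kernel, in the sense of Stefanski and Carroll (1990), whose expectation is nonnegative.

**Lemma 2.** *Let $0<\tau\le r$ and $k\ge1$. There is a smooth $q$ with $\int q=1$ and $|q|\le Ce^{k^2}p_r$ such that, for $Z\sim N(\zeta,\tau^2)$,*

$$Eq(Z)\ge0\ \text{ for all }\zeta,\qquad Eq(Z)\ge ck/r\ \text{ for }|\zeta|\le r/k.$$

*Proof.* Rescale to $r=1$. Let $\chi$ be the self-convolution of a smooth, even, nonnegative bump, normalized so that $\chi(0)=1$ and $\operatorname{supp}\chi\subset[-1,1]$. Its inverse Fourier transform $\check\chi$ is nonnegative and is at least $c$ on $[-1,1]$.

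Let $q$ have Fourier transform $\chi(t/k)e^{\tau^2t^2/2}$. Then $\int q=1$ and $Eq(Z)=k\check\chi(k\zeta)$. The transform and its fourth derivative have $L^1$ norms at most $Ck^5e^{k^2/2}\le Ce^{k^2}$. This bounds $(1+u^4)|q(u)|$. ∎

For dominant $j$, apply Lemma 2 with $r=r_j$, $\tau^2=1/\lambda_j$ and $k^2=\max\{1,\kappa_j/4\}$, and call the result $q_j$. Since $k^2\le\kappa_j$, we have $\beta_j\le r_j/k$. With $\Lambda_j=e^{\ell_j/4}$, it follows that

$$|q_j|\le C\Lambda_jp_{r_j},\qquad Eq_j(Z_j)\ge \frac{c\sqrt{\kappa_j}}{r_j}\,1_{\{|\theta|\le b\}}\quad\text{for all }\theta.\tag{5}$$

Write $\mathcal I[h](u)=\int_{-\infty}^uh$. If $\int h=0$, we may bound $\mathcal I[h]$ by integrating over either tail. As $\int_{|u|}^\infty p_r\le C(1+|u|/r)^{-3}$, this gives

$$\mathcal I[p_{r'}-p_r]^2\le Crp_r\quad(r'\le r),\qquad \mathcal I[q_j-p_{r_j}]^2\le C\Lambda_j^2r_jp_{r_j}.\tag{6}$$

For $d\ge1$, we now construct a Lipschitz field $v$ on $\mathbb R^d$ with $|v|^2\le CB_1$, and a function $S$, such that

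$$\operatorname{div}v+\frac{2}{r_3^2+|w|^2}\ge c|v|^2+S,\qquad E_\theta S\ge c\Psi\,1_{\{|\theta|\le b\}}\quad\text{for all }\theta.\tag{7}$$

*One dominant coordinate.* Take

$$v=r_3^{-1}\big(\mathcal I[p_{r_1}-p_{r_3}]+\tfrac12\mathcal I[q_1-p_{r_1}]\big),\qquad S=\frac{q_1}{2r_3}.$$

Then $v'=S+(\tfrac12p_{r_1}-p_{r_3})/r_3$, and $p_{r_3}/r_3\le(r_3^2+w^2)^{-1}$. By (4), $\Lambda_1^2r_1/r_3\le C$, so (6) gives $v^2\le C(p_{r_1}+p_{r_3})/r_3$. These facts, together with (4) and (5), prove (7).

*Two dominant coordinates.* Put $\varrho=r_2^2+|w|^2$ and $U_j=p_{r_j}\otimes p_{r_2}$ for $j=1,2$. Note that $U_2\le r_2^2/\varrho^2$. Let $\varphi(\varrho)=1/\log(er_3^2/\varrho)$ for $\varrho\le r_3^2$, and $\varphi=1$ otherwise. Take $v=v^0+v^1+v^2$, where

$$\begin{aligned}
v^0&=\varphi(\varrho)\,w/\varrho,\\
v^1&=L^{-1}\big(\mathcal I[p_{r_1}-p_{r_2}]\otimes p_{r_2},\ 0\big),\\
v^2&=(2L)^{-1}\big(\mathcal I[q_1-p_{r_2}]\otimes q_2,\ \ p_{r_2}\otimes\mathcal I[q_2-p_{r_2}]\big).
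\end{aligned}$$

We have $\varphi\ge1/L$, and $\varphi'=\varphi^2/\varrho$ for $\varrho<r_3^2$. For $\varrho>r_3^2$ we have $|v^0|^2\le2/(r_3^2+|w|^2)$. Hence

$$\operatorname{div}v^0=\frac{2r_2^2\varphi}{\varrho^2}+\frac{2|w|^2\varphi'}{\varrho}\ge\frac{2U_2}{L}+|v^0|^2-\frac{2}{r_3^2+|w|^2}.$$

The other two divergences are

$$\operatorname{div}v^1=\frac{U_1-U_2}{L},\qquad \operatorname{div}v^2=\frac{q_1\otimes q_2-U_2}{2L}.$$

With $S=q_1\otimes q_2/(2L)$, the left side of the first inequality in (7) is therefore at least

$$|v^0|^2+\frac{U_1+U_2}{2L}+S.$$

On the other hand, (5), (6) and $p_{r_2}\le1/r_2$ give

$$|v^1|^2+|v^2|^2\le\frac{C\Lambda_2^2}{L^2}\Big(U_2+\Lambda_1^2\frac{r_1}{r_2}U_1\Big)\le\frac{C(U_1+U_2)}{L}.$$

The last step uses $\Lambda_2^2\le eL$ and $\Lambda_1^2\Lambda_2^2\le e^{\ell_1}\le CLr_2/r_1$. This proves the first part of (7). The second follows from independence, (4) and (5). In both cases, the displayed bounds also give $|v|^2\le C/r_1^2\le CB_1$.

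*Combining the fields.* For $d\ge1$, set $g=\tfrac12g^0+\epsilon1_{\mathcal E}v$, with $v$ acting on the dominant coordinates. Since $\mathcal E$ does not depend on those coordinates, Lemma 1 and (7) give, for a small universal $\epsilon$,

$$\mathcal Dg+s\ge\tfrac12(\mathcal Dg^0+s)+2\epsilon1_{\mathcal E}(\operatorname{div}v-\epsilon|v|^2)\ge2\epsilon1_{\mathcal E}S.$$

By (3) and independence,

$$\mathcal G_g(\theta)\ge-s+c\Psi\,1_{\{|\theta|\le b\}}.\tag{8}$$

For $d=0$, the rule $g=g^0$ satisfies (8) directly.

By (2), $\Psi\ge\tfrac12\sqrt{A_1s}$. So there is a universal $c_1>0$ such that, for $s\le c_1A_1$, (8) gives a gain of at least $c\Psi/2$ on the ball. For larger $s$, use the rule built for tolerance $c_1A_1$, whose gain is at least $cA_1$. ∎

### B.2 Proof of Theorem 1(i): Impossibility

It suffices to treat $B_3>0$. The remaining case follows by letting $s\downarrow0$, since $G$ is nondecreasing in $s$.

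For a finite measure $\mu$ on the values of $\zeta$, let $\bar\mu$ be the corresponding mixture density of $Z$, and put $I(\mu)=\int|\nabla\bar\mu|^2/\bar\mu$. For every rule of bounded risk, the calculation of Brown (1971) gives

$$\int\mathcal G_g\,d\mu=\int\big(-2g\cdot\nabla\bar\mu-|g|^2\bar\mu\big)\le I(\mu).\tag{9}$$

We use the same notation on subsets of the coordinates. By Cauchy–Schwarz, $I(\mu)\le|\mu|\sum_j\lambda_j$, and $I(\mu)\le4\int|\nabla u|^2$ if $\mu$ has density $u^2$. Also,

$$I(\mu\otimes\mu')=|\mu'|I(\mu)+|\mu|I(\mu').$$

Consider a set of coordinates whose eigenvalues sum to $T$. The point mass at zero has $I=T$. For $b>0$, the product of squared-cosine densities on the intervals $|\theta_j|\le b\sqrt{\lambda_j/(2T)}$ has $I\le2\pi^2T^2/b^2$. The better of these two priors is supported in the ball of radius $b/\sqrt2$ and satisfies $I\le40T^2/(T+b^2)$.

Using this prior on all the coordinates gives $G\le40A_1$, which also settles the case $d=0$.

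For $d\ge1$, use it on the nondominant coordinates, and note that $B_{d+1}\le40B_3$. Then (9) shows that every finite measure $\mu$ on the dominant coordinates satisfies

$$G\,\mu(\mathcal R)\le I(\mu)+CB_3|\mu|,\qquad \mathcal R=\prod_{j\le d}[-\beta_j/2,\beta_j/2].\tag{10}$$

The box $\mathcal R$ may be a single point. To give it mass, we discretize part of a smooth prior. Lattice priors for related problems go back to Mallows (1978).

Suppose $\mu\ge2\omega$ and $\mu'=\mu-\omega+\omega'$ for nonnegative measures $\omega,\omega'$. Then $\bar\mu'\ge\bar\mu/2\ge\bar\omega$, so

$$I(\mu')\le4I(\mu)+2\int\frac{|\nabla(\bar\omega'-\bar\omega)|^2}{\bar\omega}.\tag{11}$$

We call the last integral the *cost* of the replacement.

**Lemma 3.** *For dominant $j$, let $\gamma_j=N(0,r_j^2)$. There is a measure $\gamma_j'$ of mass at most $2$ such that $\gamma_j'([-\beta_j/2,\beta_j/2])\ge c\kappa_j^{-1/2}$ and*

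$$\int\frac{(\bar\gamma_j'-\bar\gamma_j)^2+r_j^2\{\partial(\bar\gamma_j'-\bar\gamma_j)\}^2}{\bar\gamma_j}\le Ce^{-2\ell_j}.$$

*If $b^2>\lambda_j$, we may take $\gamma_j'=\gamma_j$.*

*Proof.* If $b^2>\lambda_j$, then $\beta_j\ge r_j/\sqrt2$, and $\gamma_j$ itself works.

Otherwise, drop the index and rescale to $r=1$. The noise variance $\tau^2$ then lies in $[1/2,1]$. With $\Delta=\ell^{-1/2}$ and $\phi$ the standard normal density, take

$$\gamma'=\Delta\sum_{i\in\mathbb Z}\phi(i\Delta)\delta_{i\Delta}.$$

The interval has mass at least $c\max\{\Delta,\beta\}=c\kappa^{-1/2}$. Poisson summation gives

$$\frac{\bar\gamma'(z)}{\bar\gamma(z)}=1+2\sum_{i\ge1}\exp\Big(-\frac{2\pi^2\tau^2i^2\ell}{1+\tau^2}\Big)\cos\frac{2\pi i\sqrt\ell\,z}{1+\tau^2}.$$

Since $2\pi^2\tau^2/(1+\tau^2)>6$, this ratio is at most $2$. Its distance from $1$ and its derivative are both bounded by $Ce^{-\ell}$. The claim follows because $I(\gamma)\le1$. ∎

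Each replacement below at most doubles the total mass.

*One dominant coordinate.* Start with $\mu=N(0,r_3^2)$, for which $I(\mu)\le B_3$ and $\mu\ge(r_1/r_3)\gamma_1$. Replace $\frac{r_1}{2r_3}\gamma_1$ by $\frac{r_1}{2r_3}\gamma_1'$. By Lemma 3 and (4), the cost is at most $Ce^{-2\ell_1}/(r_1r_3)\le CB_3$.

The new measure gives $\mathcal R$ mass at least $cr_1/(r_3\sqrt{\kappa_1})$. By (10) and (11),

$$G\le \frac{C\sqrt{\kappa_1}}{r_1r_3}\le C\Psi.$$

*Two dominant coordinates.* With $\varrho=r_2^2+\zeta_1^2+\zeta_2^2$, let $\mu$ have density $u^2$, where

$$u=\frac{\log(1+r_3^2/\varrho)}{\log(1+r_3^2/r_2^2)}.$$

In polar coordinates,

$$\int u^2\le\frac{Cr_3^2}{L^2},\qquad \int|\nabla u|^2\le\frac C{L^2}\int_{r_2^2}^\infty\frac{r_3^4\,d\varrho}{\varrho(\varrho+r_3^2)^2}\le\frac CL.$$

Thus $I(\mu)+B_3|\mu|\le C/L$. Concavity of the logarithm gives $u\ge r_2^2/\varrho$. Hence $\mu\ge2c_2r_2^2\,N(0,r_2^2)\otimes\gamma_2$ for a universal $c_2>0$.

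First replace $c_2r_2^2\,N(0,r_2^2)\otimes\gamma_2$ by $c_2r_2^2\,N(0,r_2^2)\otimes\gamma_2'$. The factor $N(0,r_2^2)$ has $I\le r_2^{-2}$. By Lemma 3, the cost is at most $Ce^{-2\ell_2}\le C/L$.

The resulting measure dominates $c_2r_1r_2\,\gamma_1\otimes\gamma_2'$. Replace half of that measure by $\tfrac12c_2r_1r_2\,\gamma_1'\otimes\gamma_2'$. If $b^2>\lambda_1$, nothing changes. Otherwise $I(\gamma_2')\le2\lambda_2\le4r_1^{-2}$, and the cost is at most

$$C\frac{r_2}{r_1}e^{-2\ell_1}\le\frac CL.$$

The final measure $\mu''$ therefore satisfies $I(\mu'')+B_3|\mu''|\le C/L$ and $\mu''(\mathcal R)\ge cr_1r_2/\sqrt{\kappa_1\kappa_2}$. By (10) and (4), $G\le C\Psi$. ∎

### B.3 Proof of Theorem 1(ii)

Here $B_1=T_1+s$. Put $\eta=B_1/\lambda_1$.

We first use the change of measure of Brown and Low (1996). If $\hat\theta$ has risk at most $B_1$ everywhere, then at $\theta=(2\sqrt{B_1},0,\dots)$,

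$$B_1\le(E_\theta\hat\theta_1)^2\le e^{4\eta}E_0\hat\theta_1^2.$$

Consequently,

$$1-G/T_1\ge e^{-4\eta}.\tag{12}$$

If $\eta<500$, then $T_1\asymp B_1\asymp\lambda_1$. Part (i) and (2) give $G/T_1\asymp\Psi/\lambda_1$. By (12), $-\log(1-G/T_1)\asymp G/T_1$, which proves the claim.

If $\eta\ge500$, then $B_3\ge B_1/2$, so $\Psi/\lambda_1\asymp\eta$ and (12) gives one side. For the other, put $t=\max\{s,3T_1/2\}\ge3B_1/5$.

- If $t=s$, take $g=y\min\{1,\sqrt t/|y|\}$. Its divergence is nonnegative, so $\mathcal Dg\ge-s$.
- Otherwise $T_1\ge8\lambda_1$, and we take $g=y\min\{1,t/|y|^2\}$. For $|y|^2<t$ we have $\mathcal Dg=2T_1-|y|^2\ge0$. For $|y|^2>t$ we have $\mathcal Dg\ge t(2T_1-4\lambda_1-t)/|y|^2\ge0$.

In both cases $|g|^2\le t$, and the risk at zero is at most $E_0(|Y|^2-t)_+$. With $\sigma=1/(10\lambda_1)$, we have $E_0e^{\sigma|Y|^2}\le e^{5\sigma T_1/4}$. Hence

$$E_0(|Y|^2-t)_+\le\sigma^{-1}e^{-\sigma t/6}\le10T_1e^{-\eta/100}\le T_1e^{-\eta/200}.\qquad∎$$

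### B.4 Proof of Theorem 2

**Lemma 4.** *Uniformly over $P\in\mathcal P$,*

$$E\Big\|\sqrt n(\hat f-f_P)-n^{-1/2}\sum_{i=1}^n\xi_P(X_i,\nu_i)\Big\|^2\to0.$$

*Under Condition 1, $\{\Pi(f+th)-f\}/t\to h$ as $t\downarrow0$, uniformly for $h$ in compact sets. Target-only regression has gain zero in every scenario.*

*Proof.* Let $\varepsilon_i=F_{\nu_i}^{-1}-\tilde X_i^{\mathsf T}\beta_P$. Outside an event of exponentially small probability, $\hat H^{-1}$ is uniformly bounded. There the difference in the first claim equals

$$\tilde x^{\mathsf T}(\hat H^{-1}-H_P^{-1})\,n^{-1/2}\sum_i\tilde X_i\varepsilon_i.$$

The summands are bounded and centred, so Cauchy–Schwarz bounds the mean square by $O(1/n)$. The exceptional event is negligible because $\|\hat f\|=O(n)$.

If $h=\varphi\circ f$ with $\varphi$ Lipschitz, then $f+th\in\mathcal Q$ for small $t$. Such $h$ are dense in $L^2$ because $f$ is strictly increasing. The second claim follows since $\Pi$ is 1-Lipschitz.

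In any scenario, $\Sigma_{P_{0,n}}\to\Sigma_0$ in trace norm. Hence $\sqrt n(\hat f-f)$ is tight, and its squared norm is uniformly integrable. The last claim follows from the first two. ∎

**Safety of Algorithm 1.** Fix $J$ and a scenario. Put

$$e_k=\sqrt n(\hat f^{(k)}-f_{P_{k,n}}),\qquad \delta_k=\sqrt n[f_{P_{k,n}}-f_{P_{0,n}}]_J,\qquad h=g_{\hat\Gamma,b,s}\circ\hat M.$$

Then $D_k=\delta_k+[e_k-e_0]_J+N_k$. Since $\Pi$ is 1-Lipschitz,

$$n\,d_{\mathcal W}^2(\hat m,m_{P_{0,n}})\le\|e_0\|^2-\{2\langle e_0,h(D)\rangle-|h(D)|^2\}.\tag{13}$$

By Lemma 4, $E\|e_0\|^2\to\operatorname{tr}\Sigma_0$.

Condition on the observations set aside in Step 1. The matrices $\hat S_k$ are uniformly consistent. They are bounded except on an event of probability $e^{-\Omega(\sqrt n)}$, and are always bounded by a power of $n$. Since $\hat\Gamma\le\hat S_0$, Theorem 1 gives the same kind of bounds for $h$. We may therefore discard that event.

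Average the expression in braces in (13) over the Gaussian noises $N_k$. The result is a smooth function of $e=([e_k]_J)_k$ and $\delta$. Its gradient is $O(1+|e|)$, uniformly in $\delta$ and over measurable $h$ with the given bound.

By Lemma 4, the Lindeberg central limit theorem and consistency of $\hat S_k$, the law of $e$ is within $o_p(1)$ of the working model in quadratic Wasserstein distance. Replacing $e$ by $(\Xi_k')_k$ thus changes the expectation by $o(1)$.

In the working model, $Y=\hat MD$ has law $N(\hat M\delta,\hat\Gamma)$, and $E(\Xi_0'\mid D)=Y-\hat M\delta$. The covariance of $D$ is invertible, so $\hat M\delta$ lies in the range of $\hat\Gamma$. The conditional expectation of the braces is therefore

$$\mathcal G_{g_{\hat\Gamma,b,s}}(\hat M\delta)\ge-s.\tag{14}$$

This proves safety.

**Gain of Algorithm 1.** In an informative scenario, $\hat M\to M_J$ and $\hat\Gamma\to\Gamma_J$ in probability, where the limits are computed from $[\Sigma_k]_J$.

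If $b_*=0$, then $\delta\to0$, and the gradient bound lets us replace $\delta$ by zero. If the covariances agree, then with $S=[\Sigma_0]_J$,

$$M_J\delta=-S\{(1+\rho)S+I/J\}^{-1}\sum_{k\ge1}\rho_k\delta_k.$$

Hence $|\hat M\delta|\le b+o_p(1)$, and an $o_p(1)$ change in $\delta$ makes $|\hat M\delta|\le b$.

In either case, (13), (14) and continuity of $\Psi$ show that the gain satisfies the lower bounds of Theorem 1 with $\Gamma_J$ in place of $\Gamma$.

The conditional expectation in (1) is a mean-square limit of linear functions of finitely many contrast coordinates. Each of those coordinates is eventually observed, with added noise of variance $O(1/J)$. The fitted value defining $\Gamma_J$ therefore converges to that conditional expectation in mean square. So $\Gamma_J\to\Gamma$ in trace norm. Decreasing the universal constant $c$ gives the stated bounds for all large $J$.

**Impossibility.** Let $\mathcal H$ consist of tuples $a=(a_0,\dots,a_K)$ of centred functions $a_k\in L^2(P_k)$, with squared norm $\sum_k\rho_kE_{P_k}a_k^2$. Define

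$$h_k(a)=E_{P_k}(a_k\xi_{P_k}),\qquad \mathcal N=\{a:h_0(a)=\dots=h_K(a)\}.$$

Then $h_kh_k^*=\Sigma_k/\rho_k$, and $h_kh_l^*=0$ for $k\ne l$. For an isonormal process $\mathbb W$ on $\mathcal H$, we may thus take $\langle\Xi_k,e\rangle=\mathbb W(h_k^*e)$. The contrasts generate the restriction of $\mathbb W$ to $\mathcal N^\perp$, so

$$\Gamma=h_0\operatorname{Proj}_{\mathcal N^\perp}h_0^*.$$

For each positive eigenvalue $\lambda_j$, with unit eigenfunction $\phi_j$, choose orthonormal $u_j\in\mathcal N^\perp$ such that $h_0(u_j)=\sqrt{\lambda_j}\phi_j$. If the covariances agree, $u_j$ is proportional to

$$\big(\langle\xi_{P_0},\phi_j\rangle,\,-\rho^{-1}\langle\xi_{P_1},\phi_j\rangle,\,\dots,\,-\rho^{-1}\langle\xi_{P_K},\phi_j\rangle\big),$$

and then $h_k(u_j)-h_0(u_j)=-h_0(u_j)/\alpha$ for $k\ge1$.

Let $(v_i)$ be an orthonormal basis of $\mathcal N$, so that

$$\sum_i\|h_0(v_i)\|^2=\operatorname{tr}\Sigma_0-\operatorname{tr}\Gamma.$$

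Fix $J$. Omitting any terms that do not exist, consider

$$a=\sum_{j\le J}\theta_j\lambda_j^{-1/2}u_j+\sum_{i\le J}\eta_iv_i,\qquad dP_{k,n}\propto\frac{2\,dP_k}{1+e^{-2a_k/\sqrt n}}.$$

These laws lie in $\mathcal P$ for large $n$. They form a locally asymptotically normal family with scores $a$ (van der Vaart, 1998, Theorem 7.2 and Example 25.16). Differentiating $f_P$ gives $\sqrt n(f_{P_{k,n}}-f)\to h_k(a)$. So every $a$ defines a scenario, which is $b_*$-informative whenever $|\theta|\le b$.

Take an $s$-safe procedure that guarantees gain $\mathsf g$. Project $\sqrt n(F_{\hat m}^{-1}-f)$ onto the finite-dimensional span of the vectors $h_0(a)$. By safety, the projections are tight under $a=0$. Along a subsequence they converge jointly with the normalized scores.

By Le Cam's third lemma, their limit under every $a$ is the law of one randomized estimator $V$ based on independent observations

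$$Y_j\sim N(\theta_j,\lambda_j),\qquad Y_i'\sim N(\eta_i,1).$$

Lemma 4 and Fatou's lemma give

$$E\|V-h_0(a)\|^2\le\operatorname{tr}\Sigma_0+s$$

for all $a$, and the bound $\operatorname{tr}\Sigma_0-\mathsf g$ when $|\theta|\le b$.

Now draw the $\eta_i$ independently from $N(0,J)$, and treat $(\eta,Y')$ as auxiliary randomness. Identify $\theta$ with $\sum_j\theta_j\phi_j$, and define

$$\hat\theta=V-\frac J{J+1}\sum_{i\le J}Y_i'h_0(v_i).$$

The posterior residuals of the $\eta_i$ are independent of $(Y,Y',V)$. Hence

$$E\|\hat\theta-\theta\|^2=E\|V-h_0(a)\|^2-\frac J{J+1}\sum_{i\le J}\|h_0(v_i)\|^2.$$

It follows that

$$\mathsf g-\epsilon_J\le G\big(\operatorname{diag}(\lambda_j)_{j\le J},\,b,\,s+\epsilon_J\big),$$

where

$$\epsilon_J=\operatorname{tr}\Sigma_0-\sum_{j\le J}\lambda_j-\frac J{J+1}\sum_{i\le J}\|h_0(v_i)\|^2\ \downarrow\ 0.$$

Apply the upper bounds on $G$ from Theorem 1 and let $J\to\infty$. Continuity of $\Psi$ completes the proof. ∎
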